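# A short proof of the pruning bound for hierarchical agglomerative clustering with expensive metrics

Claude

*Autonomous unpublished manuscript*

(Technical Report)

**Abstract.** Nanni's pivot-based method for single- and complete-linkage clustering postpones each distance computation until it is needed. Its main guarantee concerns a 3-separated dataset with $n$ clusters: a run that uses $k\ge n$ pivots and stops at $k$ clusters, of sizes $N_1,\dots,N_k$, computes $O(\sum_i N_i^2)$ distances. We give a simpler proof, which uses only the lower bounds kept by the algorithm and treats both linkages at once. It needs only 2-separateness, and shows that on $N$ objects at most $kN+\frac{k-n+1}{2}\sum_i N_i^2$ distinct distances are computed. The separation constant 2 and the coefficient $\frac{k-n+1}{2}$ are both optimal for this algorithm. In particular, the constant hidden in the original statement must grow with $k-n$.

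## 1 Introduction

When a metric is costly to evaluate, hierarchical agglomerative clustering (HAC) spends most of its time filling in the distance matrix. Nanni [6, 7] avoids much of this cost by keeping an interval around each distance, and evaluating the distance only when its lower endpoint becomes the smallest one. His main theorem [6, Proposition 4] assumes a 3-separated dataset with $n$ clusters and a run with $k\ge n$ pivots, stopped at $k$ clusters. It bounds the number of computed distances by $O(N_1^2+\dots+N_k^2)$, where the $N_i$ are the sizes of the returned clusters.

The original proof plays the two endpoints of the intervals against each other. If $\Delta$ is the largest cluster diameter, upper endpoints inside a cluster are at most $2\Delta$, while lower endpoints across clusters exceed $2\Delta$. The upper endpoints must then be followed through the run, with a separate argument for complete-linkage, where they can increase.

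In this report we remove the upper endpoints from the analysis. As long as more than $n$ clusters remain, the pigeonhole principle gives two of them at *true* distance at most $\Delta$. The smallest lower endpoint is therefore at most $\Delta$, whether or not the algorithm has any evidence that a close couple exists. This observation does not depend on the linkage, and it reduces the required separation from 3 to 2.

The argument written in [6] covers the case $k=n$ and does not count the distances to the pivots. Ours covers all $k\ge n$ and includes them. We also determine how the hidden constant has to depend on $k$ and $n$.

## 2 Background and related work

We first fix the notation, and then identify the earlier ideas on which the proof draws.

### 2.1 Hierarchical agglomerative clustering (HAC)

Let $D$ be a set of $N$ objects with a metric $d$. For disjoint nonempty $A,B\subseteq D$, the distance $d(A,B)$ is the minimum (*single-linkage*) or the maximum (*complete-linkage*) of $d(a,b)$ over $a\in A$, $b\in B$. Writing $\oplus$ for min or max accordingly, we have

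$$d(A\cup B,X)=d(A,X)\oplus d(B,X). \tag{1}$$

For $k\le N$, a *$k$-HAC algorithm* starts from the singletons and merges a closest couple of clusters until $k$ clusters remain. Ties are broken arbitrarily throughout.

As in the analysis of [6], the cost of a run is the number of pairs of objects whose distance is evaluated. Equivalently, a computed distance is stored and is paid for only once.

### 2.2 Related work

The algorithm and the theorem are due to Nanni [6, 7]. We know of no proof other than the one in [6]. From it we keep the goal of showing that the merging phase computes no distance across the separated clusters, and the use of a pivot in an object's own cluster to bound such distances from below.

The pivots are chosen by the farthest-first rule of Gonzalez [1]. Proposition 1 below is Proposition 3 of [6], and we reprove it by Gonzalez's pigeonhole argument. Tables of distances to pivots are a standard tool of metric search [4].

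A search ordered by lower bounds never examines a candidate whose bound exceeds the true optimum. This principle underlies the optimal multi-step nearest neighbor search of Seidl and Kriegel [8], and our simplification consists in applying it to Nanni's algorithm. Müllner's generic HAC algorithm [5] also refines lower bounds on demand, but starts from the full distance matrix. Other pivot-based methods [2, 3] save distances by giving up the exact hierarchy.

## 3 HAC with Enhanced Distance Management

This section restates the algorithm of [6].

### 3.1 Distance approximations

The *initialization* selects a set $P\subseteq D$ of $k$ *pivots* (Section 3.3) and computes their distances to all objects, which costs at most $kN$. Each couple of singletons receives the bounds

$$\ell(a,b)=\max_{p\in P}|d(p,a)-d(p,b)|,\qquad u(a,b)=\min_{p\in P}\,\bigl(d(p,a)+d(p,b)\bigr).$$

The triangle inequality gives $\ell\le d\le u$.

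### 3.2 Enhanced Distance Management

After the initialization, the algorithm runs the loop of Figure 1.

```
1. while there are more than k clusters do
2.     select distinct clusters A, B with minimum ℓ(A,B);
3.     if ℓ(A,B) < u(A,B) then                                (refine)
4.         compute d(A,B), and set ℓ(A,B) and u(A,B) to it;
5.     else                                                   (merge)
6.         replace A and B by A∪B, and for each other cluster X set
               ℓ(A∪B,X) := ℓ(A,X) ⊕ ℓ(B,X),
               u(A∪B,X) := u(A,X) ⊕ u(B,X).
```

**Fig. 1.** Main loop of the enhanced $k$-HAC algorithm

In [6], step 4 applies (1) recursively and skips the branches that cannot affect the result. We need only that it evaluates no distances other than those between objects of $A$ and objects of $B$.

By (1) and the monotonicity of $\oplus$, the inequalities $\ell\le d\le u$ hold throughout the run. Hence a merged couple, which has $d=\ell$ with $\ell$ minimum, is a closest couple. No couple is refined twice, so the loop terminates.

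### 3.3 Selecting pivots

The first pivot is any object. Each later pivot is an object whose distance to the nearest earlier pivot is largest. This choice uses only the distances already counted in Section 3.1.

To distinguish the clusters present in the data from those built by the algorithm, we call the former *groups*.

**Definition 1 ($\delta$-separateness [6]).** *Let $D$ be partitioned into $n\ge2$ nonempty groups, and let $\Delta$ be the largest diameter of a group. Then $D$ is $\delta$-separated if $d(a,b)>\delta\Delta$ whenever $a$ and $b$ lie in different groups.*

A $\delta$-separated dataset is also $\delta'$-separated for every $\delta'\le\delta$.

**Proposition 1.** *If $D$ is 1-separated with $n\le k$ groups, then every group contains a pivot.*

*Proof.* An object $x$ in a group without pivots is farther than $\Delta$ from all pivots. Since $x$ was always a candidate, each pivot is farther than $\Delta$ from all earlier ones. So $x$ and the $k$ pivots lie in $k+1>n$ different groups, which is impossible. □

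## 4 Performance evaluation

Section 4.1 proves the theorem. Section 4.2, which the proof does not use, shows that its constants cannot be improved.

### 4.1 Theoretical evaluation

**Proposition 2 (main theorem).** *Let $D$ be 2-separated with $n$ groups, and let $n\le k\le N$. Run the enhanced $k$-HAC algorithm with $k$ pivots, under single- or complete-linkage. Let $N_1,\dots,N_k$ be the sizes of the returned clusters, and put $S=N_1^2+\dots+N_k^2$. Then the main loop computes only distances within groups, and at most $\frac{k-n+1}{2}S$ of them. The total cost is at most*

$$kN+\frac{k-n+1}{2}\,S\;\le\;\Bigl(\frac{k^2}{N}+\frac{k-n+1}{2}\Bigr)S. \tag{2}$$

*Proof.* We show that the following holds throughout the loop:

> $(*)$ Every cluster lies inside a group, and $\ell>\Delta$ between clusters of different groups.

At the start, take $a,b$ in different groups and, by Proposition 1, a pivot $p$ in the group of $a$. Then

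$$\ell(a,b)\ge d(p,b)-d(p,a)>2\Delta-\Delta=\Delta.$$

Suppose that $(*)$ holds when an iteration begins. There are more than $k\ge n$ clusters, so two of them, $A'$ and $B'$, share a group. The selected couple thus satisfies

$$\ell(A,B)\le\ell(A',B')\le d(A',B')\le\Delta,$$

and by $(*)$ both $A$ and $B$ lie in one group $G$. A refinement computes distances only inside $G$ and changes no bound across groups. A merge creates a cluster inside $G$, whose lower bound to any cluster $X$ outside $G$ is $\ell(A,X)$ or $\ell(B,X)$. In both cases $(*)$ persists, and no distance across groups is computed.

It remains to count. The $k$ returned clusters subdivide the $n$ groups, so each group consists of at most $k-n+1$ of them. By the Cauchy–Schwarz inequality in each group, the number of pairs within groups is at most

$$\frac12\sum_G|G|^2\le\frac{k-n+1}{2}\,S.$$

The initialization adds at most $kN$, and $N^2\le kS$ gives the inequality in (2). □

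A 3-separated dataset is 2-separated, and $k^2/N\le k$. So (2) gives the $O(N_1^2+\dots+N_k^2)$ bound of [6, Proposition 4] for every $k\ge n$, with an explicit constant.

The value of this constant is what matters, since $N^2\le kS$ holds for any partition into $k$ clusters. In the case $k=n$ argued in [6], the main loop costs at most $S/2$ for all $k$ and $N$, and the whole run costs at most $3S/2$ once $N\ge k^2$. This yields the saving stated in [6, Corollary 1].

**Corollary 1.** *In the setting of Proposition 2, let $k=n$, $N\ge k^2$, and $N_i\le cN/k$ for all $i$, where $c$ is a constant. Then the algorithm computes a fraction $O(1/k)$ of all $\binom N2$ distances.*

*Proof.* We have $S\le (cN/k)\sum_iN_i=cN^2/k$, and the cost is at most $3S/2$. □

### 4.2 Worst-case evaluation

Fix integers $m,q\ge1$, put $k=m+q$, and take an integer $s\ge k$ and a real $t$ with $1<t<2$. Consider a dataset made of a *core*, divided into $m$ *blocks* of $s$ objects each, and of $q$ *outliers*. Two distinct objects are at distance:

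- $1$ if they lie in the same block;
- $t$ if they lie in different blocks;
- $7$ if at least one of them is an outlier.

This is a metric, because a triangle in the core has all its sides in $[1,2]$, and in any other triangle the two longest sides both equal 7.

**Proposition 3.** *On this dataset, under either linkage and for any $k$ pivots, the algorithm returns the blocks and the outliers, so that $S=ms^2+q$. Its main loop computes at least $\binom{ms-k}{2}$ distances not computed by the initialization. As $s\to\infty$, this number is $(m/2-o(1))\,S$.*

*Proof.* Two clusters inside one block are at distance 1, and objects that do not share a block are farther apart. So all merges take place inside blocks until the blocks are complete, and then exactly $k$ clusters remain.

If $a,b$ are core objects and neither is a pivot, then initially $\ell(a,b)\le t-1<1$. At the first merge, the minimum lower bound equals a true distance, so it is at least 1. Every such couple $(a,b)$ must therefore have been refined by then. □

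We can now account for each constant in Proposition 2.

- **The coefficient $\frac{k-n+1}{2}$ is optimal.** Take the core as one group and each outlier as a group of its own. The dataset is 3-separated with $n=q+1$ groups, and $m=k-n+1$. Proposition 3 thus matches the coefficient for all $2\le n\le k$. In particular, the statement of [6] would be false if its hidden constant were required to be independent of $k$ and $n$, even if the initialization were free.
- **The separation constant 2 is optimal.** Given $\delta<2$, choose $t>\delta$, and take the blocks and the outliers as the groups. The dataset is $\delta$-separated with $n=k$. Yet the main loop costs at least $(m/2-o(1))S$, where $m$ is arbitrary, instead of at most $S/2$.
- **The initialization term cannot be omitted.** Take any dataset with singleton groups and $k=n=N$. Then $S=N$, while the initialization computes all $\binom N2$ distances.

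## 5 Conclusions

On 2-separated data with $n\le k$ groups, Nanni's bound follows from one comparison: lower bounds across groups stay above $\Delta$, while the selected lower bound never exceeds $\Delta$. No estimate of the upper bounds is needed, and the two linkages need not be distinguished. The proof charges every pair inside a group, so it does not explain the further savings from recursive pruning observed experimentally in [6]. By Proposition 3, such an explanation would require assumptions beyond separateness.
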